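\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\va}{\mathbf{a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Security Analysis of Online Centroid Anomaly Detection
under False Positive Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anomaly detector that keeps learning from live traffic can be steered by
anyone who contributes to that traffic. The main theorem of Kloft and Laskov
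(2010) bounds the mean and the variance of the displacement of an online
centroid detector, when the attacker supplies a fraction of the data and the
detector is reset whenever its false positive rate is too high. We give a
one-page analysis of the same model, which follows the distance from the
centroid to a deterministic ball. The published theorem needs a correction:
we show by examples that both of its inequalities can fail. Our corrected
bounds hold for all parameters and all times. They imply the published
inequalities, with the published constants, if no reset can have occurred and
the window is large enough. If the false positive constraint holds with a
margin along the attack path, they give the published variance bound at all
times, for every positive false positive level and all large windows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Detectors used in computer security are often retrained on data that nobody
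has inspected. An adversary can exploit this by sending points that look
normal but slowly move the learned model, until a chosen exploit looks normal
as well. A guarantee against such \emph{poisoning} has to say how far the
model can be moved.

The standard test case is the centroid detector, which accepts a point if it
lies within a fixed distance of a running mean. Poisoning of this detector was
studied by \citet{Bar06} and \citet{NelJos06}. If the learner never forgets,
the attacker's effort is exponential in the desired displacement.
\citet{KL10} treated a finite window of size $n$, for which a linear effort
suffices, and then imposed two constraints. The attacker supplies only a
fraction $\nu$ of the points, and the learner is reset when its false positive
rate exceeds $\alpha$. Their main theorem bounds the mean and the variance of
the displacement in this setting.\footnote{This is Theorem~13 in Section~6 of
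arXiv:1003.0078. All our references to statements and proofs are to that
version. The work also appeared in conference and journal form
\citep{KL10b,KL12}; we make no claim about the wording there.}

The only proof of that theorem known to us is the original one. It estimates
several mixed moments involving the acceptance indicator. It then solves three
recursions, for an upper bound on the mean, a lower bound on the mean and an
upper bound on the second moment. The variance bound results from an algebraic
cancellation between the last two.

Our main contribution is a shorter argument. On average, each update moves the
centroid a fixed fraction of the way toward a target point, and the rejection
of innocuous data shifts this target by at most $\alpha/(1-\alpha)$. So the
centroid stays close to a deterministic ball of at most this radius, which
bounds the variance directly. No mixed moments, no lower bound on the mean and
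no symmetry of the data are needed.

One qualification is essential. \emph{The theorem is false as printed}, so
what we prove is a corrected statement for the same model. It has an explicit
term for resets and a different finite-window term in the variance. We show by
examples that corrections of both kinds are unavoidable, and we derive the
printed inequalities under explicit sufficient conditions.

The paper follows the order of analysis proposed by \citet{KL10}.
Section~\ref{sec:model} specifies the learner, the constraints and the attack.
Section~\ref{sec:main} bounds the attacker's gain and contains the whole proof
of the main theorem. Section~\ref{sec:limits} presents the counterexamples,
and Section~\ref{sec:discussion} discusses related ideas. The Appendix
verifies the examples and compares constants; the main theorem does not depend
on it.

\section{Learning and Attack Models}
\label{sec:model}

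\subsection{Centroid Learner with False Positive Protection}

We normalize the initial center to $0$ and the radius to $1$. Innocuous points
are copies of a random vector $\eps$ in a real Hilbert space $\mathcal H$,
with $E(\eps)=0$ and $\|\eps\|\le 1$. Fix $n\ge1$, $0<\nu<1$ and
$0\le\alpha<1$. A center $x$ is called \emph{safe} if its false positive rate
satisfies $P(\|\eps-x\|>1)\le\alpha$.

\begin{axiom}\label{ax:model}
The copies $\eps_k$ of $\eps$ and the Bernoulli variables $B_k$ with parameter
$\nu$, $k\ge0$, are all independent. The attack strategy is a measurable map
$f:\mathcal H\to\mathcal H$ with $\|f(x)-x\|\le1$. The learner starts at
$X_0=0$. If $X_k$ is safe, then
\[
 X_{k+1}=X_k+\frac{\xi_k}{n},\qquad
 \xi_k=B_k\bigl(f(X_k)-X_k\bigr)
 +(1-B_k)\,I_{\{\|\eps_k-X_k\|\le1\}}\,(\eps_k-X_k).
\]
On the event $R_k$ that $X_k$ is not safe, the learner is reset to
$X_{k+1}=0$.
\end{axiom}

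This is Axiom~11 of \citet{KL10}, without their assumption that $\eps$ is
symmetric.\footnote{In the printed axiom the inequality that permits an update
points the wrong way; read literally, it freezes the learner at $0$ for every
$\alpha>0$. We follow the surrounding text and the original proof.}

\begin{definition}
For a unit vector $\va$, the attack direction, the \emph{displacement} is
$D_i=X_i\cdot\va$. The \emph{greedy attack} is $f(x)=x+\va$.
\end{definition}

Kloft and Laskov call the greedy attack optimal, and their proof is carried
out for this attack.

\subsection{The Published Bounds}

Put $\sigma^2=E((\eps\cdot\va)^2)$ and
\begin{gather*}
 p=(1-\nu)(1-\alpha),\qquad q=1-\frac pn,\qquad
 M=\frac{\nu+\alpha(1-\nu)}{(1-\nu)(1-\alpha)}
  =\frac\nu p+\frac{\alpha}{1-\alpha},\\
 c_i=q^i,\qquad
 d_i=\Bigl(1-\frac pn\Bigl(2-\frac1n\Bigr)\Bigr)^{i},\qquad
 \Delta_i=\frac1{n^2}\sum_{k<i}d_k=\frac{1-d_i}{(2n-1)p}.
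\end{gather*}
Note that $c_i^2\le d_i\le c_i$. In this notation the published theorem
asserts
\begin{align}
 E(D_i)&\le(1-c_i)M, \tag{KL-a}\label{eq:KLa}\\
 \Var(D_i)&\le(c_i-d_i)\frac{\nu^2}{p^2}+\rho(\alpha)+\delta_n,
 \tag{KL-b}\label{eq:KLb}
\end{align}
where
\[
 \rho(\alpha)=\alpha\,
 \frac{(1-c_i)(1-d_i)\bigl(2\nu(1-\alpha)+\alpha\bigr)}{(1-\frac1{2n})\,p^2},
 \qquad
 \delta_n=\bigl(\nu+(1-\nu)\sigma^2\bigr)\Delta_i .
\]
Thus $\Delta_i$ is the value of $\delta_n$ in the worst case $\sigma=1$.

\section{Poisoning Attack under False Positive Constraints}
\label{sec:main}

\subsection{Attack Effectiveness}

Resets enter the bounds through their expected discounted number
\[
 \kappa_i=\sum_{k<i}c_{i-1-k}\,P(R_k).
\]
It vanishes if the attack respects the false positive constraint before
time~$i$.

\begin{theorem}\label{th:main}
Under Axiom~\ref{ax:model}, the following holds for every $i\ge0$.
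\begin{enumerate}
\item[\rm(a)] For every attack strategy,
\[
 E(D_i)\le(1-c_i)M+\min\bigl\{3\kappa_i,\sqrt{\Delta_i}\bigr\},
 \qquad
 \sqrt{E(D_i^2)}\le(1-c_i)M+\sqrt{\Delta_i}.
\]
\item[\rm(b)] For the greedy attack,
\[
 \sqrt{\Var(D_i)}\le(1-c_i)\frac{\alpha}{1-\alpha}
 +\sqrt{\Delta_i+\kappa_i\frac{\nu^2}{p^2}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the average update.}
Let $x$ be safe and $I=I_{\{\|\eps-x\|\le1\}}$. We claim that
\[
 b(x):=E\bigl(I(\eps-x)\bigr)+(1-\alpha)x
 \qquad\text{satisfies}\qquad \|b(x)\|\le\alpha .
\]
For a unit vector $v$ put $s=\eps\cdot v$ and $t=x\cdot v$. The inequality
$b(x)\cdot v\le\alpha$ reads
\[
 E\bigl(I(s-t)\bigr)\le1-(1-\alpha)(1+t).
\]
If $1+t\le0$, it follows from $I(s-t)\le1$. Otherwise it follows by taking
expectations in $I(s-t)\le(1+s)-I(1+t)$, which holds because $1+s\ge0$. This
proves the claim.

Write $E_k$ for the expectation given $X_k$. If $X_k$ is safe, then
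$E_k(\xi_k)=p\,(Y_k-X_k)$ with the target point
\begin{equation}\label{eq:target}
 Y_k=\frac\nu p\bigl(f(X_k)-X_k\bigr)+\frac{b(X_k)}{1-\alpha}.
\end{equation}
Put $N_k=\xi_k-E_k(\xi_k)$. Since $\|\xi_k\|\le1$, for safe $X_k$ we obtain
\begin{equation}\label{eq:rec}
 X_{k+1}=qX_k+(1-q)Y_k+\frac{N_k}{n},
 \qquad E_k(N_k)=0,\quad E_k\|N_k\|^2\le1 .
\end{equation}

\emph{Step 2: the distance to a convex set.}
Let $K$ be a closed convex set containing all possible targets. Put
$K_k=(1-c_k)K$ and $V_k=\dist(X_k,K_k)$, and let $Z_k$ be the point of $K_k$
nearest to $X_k$. Suppose that $X_k$ is safe. As $q(1-c_k)+(1-q)=1-c_{k+1}$,
convexity gives $qZ_k+(1-q)Y_k\in K_{k+1}$. Hence, by \eqref{eq:rec},
\begin{equation}\label{eq:step}
 E_k(V_{k+1}^2)\le E_k\Bigl\|q(X_k-Z_k)+\frac{N_k}n\Bigr\|^2
 \le q^2V_k^2+\frac1{n^2}.
\end{equation}
On $R_k$ we have $V_{k+1}\le\dist(0,K)$ instead. Therefore
$E(V_{k+1}^2)\le q^2E(V_k^2)+n^{-2}+P(R_k)\dist(0,K)^2$. Iterating from
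$V_0=0$ and using $c_k^2\le d_k\le c_k$, we get
\begin{equation}\label{eq:track}
 E(V_i^2)\le\Delta_i+\kappa_i\dist(0,K)^2 .
\end{equation}

\emph{Step 3: two balls.}
(a) By \eqref{eq:target} we may take for $K$ the ball of radius $M$ about $0$.
Then $|D_i|\le(1-c_i)M+V_i$. So \eqref{eq:track} and the triangle inequality
in $L^2$ give $E(D_i)\le\sqrt{E(D_i^2)}\le(1-c_i)M+\sqrt{\Delta_i}$.

A safe center accepts some innocuous point and so has norm at most $2$. Thus
$\|X_k\|\le3$ always, and on $R_k$ we have $D_{k+1}=0\le qD_k+3$. Together
with \eqref{eq:rec} this gives $E(D_{k+1})\le qE(D_k)+(1-q)M+3P(R_k)$. Hence
$E(D_i)\le(1-c_i)M+3\kappa_i$.

(b) For the greedy attack we may take for $K$ the ball of radius
$\alpha/(1-\alpha)$ about $(\nu/p)\va$. Then $\dist(0,K)\le\nu/p$ and
\[
 \Bigl|D_i-(1-c_i)\frac\nu p\Bigr|\le(1-c_i)\frac{\alpha}{1-\alpha}+V_i .
\]
The standard deviation of $D_i$ is at most its $L^2$ distance from any
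constant, so \eqref{eq:track} gives (b).
\end{proof}

\begin{remark}
The dependence on $\sigma$ can be retained. In (b), take for $K$ the slab
$\{y:|y\cdot\va-\nu/p|\le\alpha/(1-\alpha)\}$. Then only the components along
$\va$ matter in \eqref{eq:step}, and
$E_k((N_k\cdot\va)^2)\le\nu+(1-\nu)\sigma^2+D_k^2$. Bounding $E(D_k^2)$ by
(a), we see that $\Delta_i$ in (b) may be replaced by
$\delta_n+\bigl((1-c_i)M+\sqrt{\Delta_i}\bigr)^2\Delta_i$.
\end{remark}

\subsection{Recovering the Published Bounds}

A long run of attack points always has positive probability, so under the
greedy attack $\kappa_i$ is eventually positive. It stays small, however, if
the region into which the attack drives the learner is safe. Let $S$ be the
set of points within distance $\alpha/(1-\alpha)$ of the segment from $0$ to
$(\nu/p)\va$. We say that the learner has \emph{margin} $\eta>0$ if all points
within distance $\eta$ of $S$ are safe. For example, this is the case if
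$P(\|\eps\|>1-M-\eta)\le\alpha$.

\begin{corollary}\label{cor:margin}
For a learner with margin $\eta$ under the greedy attack,
$\kappa_i\le2\Delta_i/\eta^2$ for all $i$. Consequently, with
$\lambda=1+2\nu^2/(p\eta)^2$,
\[
 E(D_i)\le(1-c_i)M+\frac{6\Delta_i}{\eta^2},\qquad
 \sqrt{\Var(D_i)}\le(1-c_i)\frac{\alpha}{1-\alpha}+\sqrt{\lambda\Delta_i}.
\]
In particular, for fixed $\nu$ and $\eta$, we have $\Var(D_i)\to0$ uniformly
in $i$ as $n\to\infty$ and $\alpha\to0$.
\end{corollary}

\begin{proof}
Let $V_k=\dist(X_k,S)$, $u_k=E(V_k^2I_{R_k^c})$ and $u_{-1}=0$. The set $S$ is
closed and convex and contains all targets, so \eqref{eq:step} holds for safe
$X_k$ by the same argument. On $R_k$ we have $V_k>\eta$ and $V_{k+1}=0$. Hence
\[
 u_k+\eta^2P(R_k)\le E(V_k^2)\le q\,u_{k-1}+n^{-2}.
\]
Multiply by $c_{i-1-k}$ and sum over $k<i$. The terms $u_k$ telescope, which
leaves $\eta^2\kappa_i\le(1-c_i)/(pn)\le2\Delta_i$. Now apply
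Theorem~\ref{th:main}.
\end{proof}

\begin{corollary}\label{cor:published}
If $\kappa_i=0$, then \eqref{eq:KLa} holds for every attack strategy and every
$n$. For the greedy attack, \eqref{eq:KLb} holds, even without the term
$\delta_n$, in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\kappa_i=0$ and $n\ge1+16(\nu+\alpha)/\nu^3$;
\item[\rm(ii)] $i$ is arbitrary, $\alpha>0$, the learner has margin $\eta$,
and $n\ge1+\lambda(\nu+\alpha)/(\nu^2\min\{\nu,\alpha\})$.
\end{enumerate}
\end{corollary}

The first statement is contained in Theorem~\ref{th:main}(a). The second is a
comparison of constants, carried out in Appendix~\ref{app:constants}.

\section{Limits of the Published Bounds}
\label{sec:limits}

The next result explains why Theorem~\ref{th:main} differs from the published
statement. All four examples have symmetric innocuous data in $\mathbb R$ or
$\mathbb R^2$, so they satisfy the original assumptions.

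\begin{proposition}\label{prop:counter}
In each of the following cases there is an innocuous distribution, possibly
depending on the parameters, with the stated property.
\begin{enumerate}
\item[\rm(a)] For every sufficiently small $\nu$, for $\alpha=\nu^2/2$ and for
all large $n$, the greedy attack violates \eqref{eq:KLa} at $i=4$.
\item[\rm(b)] For $0<\alpha<1/10$, $\nu=1/n$ and all large $n$, the greedy
attack violates \eqref{eq:KLb} at $i=2$, although $\kappa_2=0$.
\item[\rm(c)] For $\nu=3/4$, all $\alpha$ and all large $n$, the limit
$\lim_i\Var(D_i)$ under the greedy attack exceeds a positive absolute
constant.
\item[\rm(d)] For $\nu=1/2$, $\alpha=0$ and all $n$, some attack strategy
causes no resets and has $\liminf_i\Var(D_i)\ge1/16$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. For fixed $\nu$ and small
$\alpha$, the right side of \eqref{eq:KLb} has a limit of order $\alpha+1/n$
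as $i\to\infty$, so (c) and (d) contradict it as well. Parts (a) and (c) show
that both bounds must account for resets. Part (b) shows that the
finite-window term of the variance bound must change even without resets. Part
(d) shows that the restriction to the greedy attack, implicit in the original
proof, cannot be dropped from the variance bound.

The examples also locate two gaps in the original argument (Appendix~B.3
there). First, it represents the reset by truncating the displacement at $0$,
which describes a different process. Second, part (c) of its auxiliary lemma
asserts $E(I\,(\eps_k\cdot\va)\,D_k)\le\alpha E(D_k)$, where $I$ indicates
that $\eps_k$ is accepted. In example (b) at $k=1$, the left side equals
$\alpha E|D_1|$, which is larger.

\section{Discussion and Conclusions}
\label{sec:discussion}

The security conclusion of \citet{KL10} survives the correction. By
Theorem~\ref{th:main}(a), no strategy achieves an expected displacement above
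$M+((2n-1)p)^{-1/2}$, however long it runs and however it uses resets. The
claim that the displacement concentrates needs more care. It holds for the
greedy attack when resets are rare, and it can fail when they are frequent.
The conditions of Corollary~\ref{cor:published} are sufficient; we have not
determined all parameters for which the published constants are valid.

The model, the greedy attack, the constant $M$ and the linear recursion for
the mean are due to Kloft and Laskov. The tools in our proof also have a
history. Splitting an update into its conditional mean and a centered noise
term is the basic device of stochastic approximation \citep{RobMon51}; see
\citet{KarVid23} for a treatment with biased updates. Step~2 is a
constant-step version of the squared-distance argument in the approachability
theorem of \citet{Bla56}, and weighted versions of that argument appear, for
instance, in \citet{GraKro22}. Step~1 is a variant of the fact that deleting a
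fraction $\alpha$ of a centered distribution on the unit ball moves its mean
by at most $\alpha/(1-\alpha)$. This is an instance of \emph{resilience} in
the sense of \citet{SteChaVal18}. No result of these papers is used without
proof.

What we add is the observation that these tools fit the protected centroid
learner exactly. Once the update is written as in \eqref{eq:rec}, the bounds
on the mean and on the variance come from one estimate applied to two balls.

\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
$n,\ \nu,\ \alpha$ & window size, attacker's share, false positive level\\
$X_i,\ D_i$ & center at time $i$ and its component along $\va$\\
$p,\ q$ & $(1-\nu)(1-\alpha)$ and $1-p/n$\\
$c_i,\ d_i$ & discount factors of the published bounds\\
$M$ & limiting bound $(1-p)/p$ on the displacement\\
$\Delta_i$ & accumulated noise, at most $1/((2n-1)p)$\\
$R_k,\ \kappa_i$ & reset event, expected discounted number of resets\\
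$Y_k,\ N_k$ & target point and noise of an update
\end{tabular}
\end{center}

\section{Auxiliary Material and Proofs}

\subsection{Proofs of Section~\ref{sec:main}}
\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:published}]
Write $x=1-c_i$ and $y=1-d_i$, so that $x\le y$ and $c_i-d_i=y-x$. In case (i)
put $\lambda=1$. Theorem~\ref{th:main}(b) or Corollary~\ref{cor:margin},
followed by the inequality of arithmetic and geometric means, gives
\[
 \Var(D_i)\le\Bigl(\frac{\alpha x}{1-\alpha}+\sqrt{\lambda\Delta_i}\Bigr)^2
 \le\frac{\alpha(\alpha+\nu)x^2}{(1-\alpha)^2}
 +\frac{\nu+\alpha}{\nu}\,\lambda\Delta_i .
\]
Since
$2\nu(1-\alpha)+\alpha-(\alpha+\nu)(1-\nu)^2=\nu+\nu^2(2-\alpha-\nu)\ge\nu$,
we have
\[
 \rho(\alpha)\ge\frac{\alpha(\alpha+\nu)x^2}{(1-\alpha)^2}
 +\frac{\alpha\nu\,xy}{p^2}.
\]
It therefore suffices to show
\begin{equation}\label{eq:suff}
 \frac{\nu^2(y-x)+\alpha\nu\,xy}{p^2}
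 \ge\frac{\nu+\alpha}{\nu}\,\lambda\Delta_i .
\end{equation}

(i) Let $i\ge1$, the case $i=0$ being trivial. With positive probability the
first $i-1$ points are all adversarial. As $\kappa_i=0$, the center
$(i-1)\va/n$ is safe, so $i-1\le2n$. Since $n\ge2$, this gives
$c_{i-1}\ge(1-1/n)^{2n}\ge1/16$. Using $c_1-d_1=p(n-1)/n^2$, we obtain
\[
 y-x=(c_1-d_1)\sum_{k<i}c_{i-1-k}\,d_k\ge\frac{p(n-1)\Delta_i}{16}.
\]
Now \eqref{eq:suff} follows from $p\le1$ and the assumption on $n$.

(ii) We have $x\le ip/n$, and thus
$x\,d_i\le(p/n)\sum_{k<i}d_k=pn\Delta_i$. As $y=(2n-1)p\Delta_i$,
\[
 (y-x)+xy=y-x\,d_i\ge p(n-1)\Delta_i .
\]
So the left side of \eqref{eq:suff} is at least
$\nu\min\{\nu,\alpha\}(n-1)\Delta_i$, which is enough by the assumption
on~$n$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:limits}}
\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(a) In $\mathbb R^2$ take $\va=(1,0)$, $e=(-\frac45,\frac12)$ and
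$w=(\frac5{13},\frac{12}{13})$. Then $\|e\|<1$, $\va\cdot w=\frac5{13}$ and
$e\cdot w=\frac2{13}$. Let $\eps$ equal $\pm e$ with probability
$\frac12-\nu^2$ each, and let it take the rare values
$\pm(1-\frac8{13n})w$ with probability $\nu^2$ each.

For bounded $z$ and large $n$, the center $z/n$ accepts $\pm e$. Its squared
distances from the rare values are
$1+\frac2n(\mp z\cdot w-\frac8{13})+O(n^{-2})$. As $\alpha<\nu^2$, it is safe
if $13|z\cdot w|\le7.5$ and unsafe if $13|z\cdot w|\ge8.5$.

Call $B_k\va+(1-B_k)\eps_k$ the $k$th input. Outside an event of probability
$O(\nu^2)$, the first four inputs include no rare value and at most one attack
point. In that case, up to the first reset, $nX_k$ is the sum of the first $k$
inputs plus $O(1/n)$. For $k\le3$ such a sum $z$ has $13|z\cdot w|\le7$, with
the single exception $z=\va+2e$, for which $13\,z\cdot w=9$. So a reset
affects $X_4$ exactly when the first three inputs are $\va,e,e$ in some order
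and the fourth is $\pm e$. This event $F$ has probability
$\frac34\nu+O(\nu^2)$.

Let $T$ be the component along $\va$ of the sum of the four inputs. Then
$E(T)=4\nu$ and $E(T\mid F)=-\frac35$. Both $|T|$ and $|nD_4|$ are at most
$4$, so
\[
 nE(D_4)=E(T)-E(TI_F)+O(\nu^2+n^{-1})
 =4\nu+\tfrac9{20}\nu+O(\nu^2+n^{-1}),
\]
with absolute constants. But $n(1-c_4)M\le4(1-p)\le4\nu+2\nu^2$.

\medskip
(b) From now on $\mathcal H=\mathbb R$ and $\va=1$. Let $\eps=\pm1$ with
probability $\alpha$ each and $\eps=\pm\frac9{10}$ with probability
$\frac12-\alpha$ each. For $n\ge10$ we have $0<|X_1|\le\frac1{10}$, so $X_1$
rejects only the value $-\sgn X_1$. Thus $X_1$ is safe and $\kappa_2=0$.

Outside an event of probability at most $2/n$, we have
$nD_2=\eps_0+I\eps_1+O(1/n)$, where $I$ indicates $\eps_1\ne-\sgn\eps_0$.
Moreover $|nD_2|\le2$ always. From $E(I\eps_1\mid\eps_0)=\alpha\sgn\eps_0$ and
$E(I\eps_1^2)=\sigma^2-\alpha$ we get
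\[
 \lim_{n\to\infty}n^2\Var(D_2)=2\sigma^2-\alpha+2\alpha E|\eps|
 \ge2\sigma^2+\tfrac45\alpha .
\]
On the other hand, $1-c_2\sim2p/n$ and $1-d_2\sim4p/n$. So the three terms on
the right of \eqref{eq:KLb}, multiplied by $n^2$, tend to $0$, $8\alpha^2$ and
$2\sigma^2$. Finally, $8\alpha^2<\frac45\alpha$.

\medskip
(c) Let $\eps=0$. For every $\alpha$ the learner is the same Markov chain on
$[0,1+\frac1n]$, and it is reset exactly when it exceeds $1$. From any state
it is at $0$ after $n+2$ steps with probability at least $4^{-n-2}$: attack
points force a reset, and innocuous points then keep it at $0$. By Doeblin's
theorem, a chain that hits a fixed state at a fixed time with probability
bounded below, uniformly in its starting point, converges in total variation
to a stationary law. Let $D$ have this law, so that $\Var(D_i)\to\Var(D)$.
Resets are more than $n$ steps apart, and hence $P(D>1)\le1/n$.

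Let $\varphi(x)=\exp(2\pi\sqrt{-1}\,x)$ and $h(x)=(3-x)/4$. From a state
$x\le1$, the expected change of $\varphi$ in one step is
$\varphi'(x)h(x)/n+O(n^{-2})$. From a state $x>1$ it is $O(1/n)$, because
$\varphi(1)=\varphi(0)$. The stationary average of this change is zero, and so
$E(g(D))=O(1/n)$ for $g=h\varphi$. On $[0,2]$ the function $g$ has modulus at
least $\frac14$ and Lipschitz constant at most $5$. Therefore
\[
 \tfrac14\le|g(E(D))|\le O(1/n)+5\sqrt{\Var(D)} .
\]

\medskip
(d) Let $\eps=\pm\frac12$ with equal probabilities. Put $f(x)=\frac12\sgn x$
for $|x|\le\frac12$, with $\sgn0=0$, and $f(x)=x$ elsewhere. The center stays
in $[-\frac12,\frac12]$, so no point is ever rejected. By symmetry,
$E(D_i)=0$. Furthermore,
\[
 E_k|D_{k+1}|\ge\Bigl(1-\frac1n\Bigr)|D_k|+\frac1{4n}.
\]
For $D_k\ne0$ this follows from $|D_{k+1}|\ge D_{k+1}\sgn D_k$, and for
$D_k=0$ it is an equality. Hence $\liminf_iE|D_i|\ge\frac14$, and
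$\Var(D_i)\ge(E|D_i|)^2$ gives the claim.
\end{proof}

\end{document}
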